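# A short proof that the full-sample linear predictor converges to the oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

McMurry and Politis (2015) predict a stationary time series from its whole observed past by solving the $n$-dimensional Yule-Walker equations with tapered sample autocovariances. Their main theorem states that this predictor approaches the optimal linear predictor in probability. We give a short, self-contained proof based on a single self-bounding inequality. The proof needs no information on the decay of the prediction coefficients, so it uses neither Baxter's inequality nor the theory of inverses of band matrices. It also removes two of the six original assumptions and provides a rate of convergence.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are observed from a mean zero stationary series with autocovariances $\gamma_s=E[X_tX_{t-s}]$. For $1\le p\le n$, write
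$$Y_p=(X_n,\dots,X_{n-p+1})',\qquad \Gamma_p=[\gamma_{|i-j|}]_{i,j=1}^p,\qquad \gamma(p)=(\gamma_1,\dots,\gamma_p)'.$$
If the autocovariances were known, the best linear forecast of $X_{n+1}$ would be the *oracle* predictor
$$\tilde X_{n+1}=Y_n'\phi(n),\qquad\text{where }\phi(p)=\Gamma_p^{-1}\gamma(p).$$

The Full-Sample Optimal (FSO) predictor $\hat X_{n+1}$ of McMurry and Politis (2015) replaces $\phi(n)$ by an estimate $\hat\phi(n)$. Their main result, Theorem 3, is that $\hat X_{n+1}-\tilde X_{n+1}=o_p(1)$; we follow the numbering of their July 2014 version. Consistency of $\hat\phi(n)$ does not suffice for this, because $\hat\phi(n)$ is computed from $Y_n$. For example, a coefficient error equal to $Y_n/n$ has length $O_p(n^{-1/2})$, yet it moves the forecast by $n^{-1}\sum_tX_t^2$.

The original proof cuts the forecast at an auxiliary lag $k_n$ and bounds three terms. The recent observations are handled by consistency of $\hat\phi(n)$, which rests on the matrix results of McMurry and Politis (2010). The tail of $\hat\phi(n)$ is handled by the theorem of Demko et al. (1984) on inverses of band matrices. The tail of $\phi(n)$ is compared with the AR($\infty$) coefficients through a version of the inequality of Baxter (1962). Two additional assumptions make the three bounds compatible.

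We know of no other proof of this theorem, although related questions have been studied. Wu and Pourahmadi (2009) and Bickel and Gel (2011) show convergence of coefficient vectors obtained by banding. Chen et al. (2016) analyze the risk of a sparse full-sample predictor, and Proietti and Giovannelli (2018) study a predictor built from tapered partial autocorrelations. Huang et al. (2026) obtain adaptive operator norm rates for Toeplitz covariance matrices and their inverses. For least squares autoregressions of order much smaller than $n$, the dependence between coefficients and data is treated by Ing and Wei (2005).

Our proof does not cut the forecast. With $d$ denoting the coefficient error, we bound $Y_n'Ad$ in mean square for *every* nonrandom matrix $A$ of norm at most one. The Yule-Walker equations express each such quantity through others of the same kind. After restriction to a suitable event, their supremum $S$ is therefore at most a small term plus $S/2$. Taking $A=I$ gives the theorem.

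Section 2 defines the estimators and Section 3 states the results. Section 4 deals with the corrections to positive definiteness, and Section 5 concludes. The proofs are in Section 6.

## 2 Estimation set-up

For $0\le s\le n$, define the sample and tapered autocovariances
$$\check\gamma_s=\frac1n\sum_{t=s+1}^nX_tX_{t-s},\qquad \hat\gamma_s=\kappa(s/l)\,\check\gamma_s. \tag{1}$$
Here $\kappa$ is a taper, and the banding parameter $l=l_n$ is a nonrandom positive integer. (The choice $l=0$ is ruled out for large $n$ by Assumption 3 below.) Put
$$\hat\Gamma_p=[\hat\gamma_{|i-j|}]_{i,j=1}^p,\qquad \hat\gamma(p)=(\hat\gamma_1,\dots,\hat\gamma_p)'. \tag{2}$$

The matrix $\hat\Gamma_p$ may fail to be positive definite. It is therefore replaced by a matrix $\hat\Gamma_p^*$, obtained from any one of the four corrections recalled in Section 4. The estimated coefficients and the FSO predictor are
$$\hat\phi(p)=(\hat\Gamma_p^*)^{-1}\hat\gamma(p),\qquad \hat X_{n+1}=Y_n'\hat\phi(n).$$

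Throughout, $|v|$ is the Euclidean norm of a vector, $\|A\|$ is the operator norm of a matrix, and $\|Z\|_q=(E|Z|^q)^{1/q}$ for a random variable $Z$.

## 3 Asymptotic results

### 3.1 Basic assumptions

Dependence is measured as in Wu (2005). Let $X_t=F(\dots,\epsilon_{t-1},\epsilon_t)$, with $F$ measurable and the $\epsilon_t$ i.i.d. Let $X_t'$ be the result of replacing $\epsilon_0$ by an independent copy, and set $\delta(t)=\|X_t-X_t'\|_4$. Note that $\delta(t)=0$ for $t<0$. We use the first four assumptions of McMurry and Politis (2015).

**Assumption 1.** $\|X_0\|_4<\infty$ and $\sum_{t\ge0}\delta(t)<\infty$.

**Assumption 2.** $|\kappa|\le1$, $\kappa(x)=1$ for $|x|\le1$, and $\kappa(x)=0$ for $|x|>c_\kappa$, where $c_\kappa\ge1$.

**Assumption 3.** $r_n:=l\,n^{-1/2}+\sum_{s\ge l}|\gamma_s|\to0$ as $n\to\infty$.

**Assumption 4.** The spectral density $f$ satisfies $m\le2\pi f\le M$ for constants $0<m\le M<\infty$.

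Assumption 3 implies $\sum_s|\gamma_s|<\infty$. For nonrandom $v\in\mathbb R^p$, Assumption 4 gives
$$\|Y_p'v\|_2^2=v'\Gamma_pv=\int_{-\pi}^{\pi}\Big|\sum_jv_je^{ij\omega}\Big|^2f(\omega)\,d\omega\ \in\ \big[m|v|^2,\,M|v|^2\big]. \tag{3}$$

### 3.2 From autocovariances to predictions

We begin with a standard estimate. It is implicit in McMurry and Politis (2010), and we reprove it for completeness.

**Lemma 1.** *Under Assumptions 1–3, $\sum_{s=0}^n\|\hat\gamma_s-\gamma_s\|_2=O(r_n)$.*

The next lemma is the new step. It places no restriction on how the estimates depend on the data.

**Lemma 2.** *Let Assumption 4 hold, and put $K=6M^{1/2}m^{-3/2}$. Let $1\le p\le n$, form (2) from any square integrable random variables $\hat\gamma_0,\dots,\hat\gamma_p$, and set $\rho=\sum_{s=0}^p\|\hat\gamma_s-\gamma_s\|_2$. For every $\theta\in(0,m/4]$ there is an event $\Omega$, with $P(\Omega^c)\le\rho^2/\theta^2$, on which $\hat\Gamma_p$ is invertible. Moreover, the vector $d$ that equals $\hat\Gamma_p^{-1}\hat\gamma(p)-\phi(p)$ on $\Omega$ and zero elsewhere satisfies*
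$$|d|\le K\theta\qquad\text{and}\qquad\|Y_p'd\|_2\le KM^{1/2}\theta.$$

### 3.3 Prediction from the full sample

**Theorem 1.** *Under Assumptions 1–4, for each of the corrections (i)–(iv) of Section 4,*
$$|\hat X_{n+1}-\tilde X_{n+1}|=o_p(1).$$
*More precisely, the difference is $O_p(r_n)$ for (i), (iii) and (iv). For (ii) it is $O_p(r_n+n^{1/2-a})$, where $a>1/2$ is the exponent in that correction.*

**Remark 1.** Theorem 1 contains Theorem 3 of McMurry and Politis (2015), which gives no rate and has two further hypotheses. With $\phi_i$ denoting the AR($\infty$) coefficients, their Assumption 5 asks for a sequence $k_n$ and an $\epsilon>0$ such that
$$k_n/(l\,n^\epsilon)\to\infty,\qquad r_nk_n^{1/2}\to0,\qquad n\sum_{i>k_n}\phi_i^2\to0.$$
Their Assumption 6 is $n^{1/2}\sum_{i>n}|\phi_i|\to0$. Neither is needed here.

**Remark 2.** Those authors also allow $\hat\gamma(n)$ to be replaced by $\hat\gamma^*(n)=((\hat\Gamma_n^*)_{1,2},\dots,(\hat\Gamma_n^*)_{1,n},0)'$. Theorem 1 holds for this choice too, as the end of its proof shows.

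### 3.4 Prediction from a partial sample

The constants in Lemma 2 do not involve $p$, so the same proof covers predictors of every order.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $p=p_n$ be nonrandom with $1\le p\le n$. Then $|\hat\phi(p)-\phi(p)|=O_p(r_n)$. The difference of predictors $Y_p'\{\hat\phi(p)-\phi(p)\}$ is $O_p(r_n)$ for corrections (i), (iii) and (iv), and $O_p(r_n+p^{1/2}n^{-a})$ for correction (ii).*

## 4 Corrections towards positive definiteness

We recall the corrections of McMurry and Politis (2015, Section 4). Fix $\epsilon,c>0$ and $\beta,a>1/2$. Write $\hat\Gamma_p=T\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)\,T'$ with $T$ orthogonal, and put
$$\tau_n=\epsilon\hat\gamma_0n^{-\beta},\qquad \hat f(\omega)=\frac1{2\pi}\sum_{|s|\le n}\hat\gamma_{|s|}e^{-is\omega}.$$
Two of the corrections use a consistent positive definite lag-window estimator $\hat\Gamma_p^{pd}$. Of its consistency we need only the consequence $\|\hat\Gamma_p^{pd}\|=O_p(1)$. To *rescale* a matrix means to multiply it by the scalar that makes its average eigenvalue $\hat\gamma_0$.

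(i) *Eigenvalue thresholding.* Replace each $\lambda_i$ by $\max\{\lambda_i,\tau_n\}$, and rescale.

(ii) *Selective shrinkage.* Let $\tilde\lambda_i=(T'\hat\Gamma_p^{pd}T)_{ii}$. Whenever $\lambda_i<\tilde\lambda_i$, replace $\lambda_i$ by $(1-cn^{-a})\max\{\lambda_i,0\}+cn^{-a}\tilde\lambda_i$. Then rescale.

(iii) *Shrinkage towards white noise.* Take $w\hat\Gamma_p+(1-w)\hat\gamma_0I$.

(iv) *Shrinkage towards a second order estimate.* Take $w\hat\Gamma_p+(1-w)\hat\Gamma_p^{pd}$.

In (iii) and (iv) the weight $w\in[0,1]$ is chosen from the data. We use only that $w=1$ when all the $\lambda_i$ and all the values of $2\pi\hat f$ are at least $\tau_n$.

**Lemma 3.** *Let Assumptions 1–4 hold, and let $1\le p=p_n\le n$. For (i), (iii) and (iv), $P(\hat\Gamma_p^*=\hat\Gamma_p)\to1$. For (ii), $\|\hat\Gamma_p^*-\hat\Gamma_p\|=O_p(n^{-a})$ and $\|(\hat\Gamma_p^*)^{-1}\|=O_p(1)$.*

Correction (ii) is treated separately because it can act on a matrix that is already well conditioned. Its output need not be banded, which does not affect our argument.

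## 5 Conclusions

When the spectral density is bounded above and away from zero, the distance from a Yule-Walker forecast to its oracle is controlled by the summed root mean square errors of the autocovariance estimates. This holds for every order $p\le n$, whatever the dependence between the estimates and the data. The taper and the physical dependence condition serve only to bound that sum. We do not claim that the resulting rate is optimal.

## 6 Technical proofs

*Proof of Lemma 1.* We use the martingale projection method of Wu (2005), which Wu and Pourahmadi (2009) applied to autocovariances. Let $\mathcal F_t=\sigma(\epsilon_i:i\le t)$ and $P_tZ=E[Z|\mathcal F_t]-E[Z|\mathcal F_{t-1}]$. Fix $s$ and put $U_t=X_tX_{t-s}$.

Since $E[U_j|\mathcal F_{-1}]=E[X_j'X_{j-s}'|\mathcal F_0]$, the inequalities of Jensen and Hölder give
$$\|P_0U_j\|_2\le\|X_jX_{j-s}-X_j'X_{j-s}'\|_2\le\|X_0\|_4\{\delta(j)+\delta(j-s)\}.$$
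The $\sigma$-field $\bigcap_t\mathcal F_t$ is trivial, so $U_t-\gamma_s=\sum_{j\ge0}P_{t-j}U_t$ in $L^2$. For fixed $j$, the variables $P_{t-j}U_t$ are orthogonal and each has norm $\|P_0U_j\|_2$. Hence
$$\Big\|\sum_{t=s+1}^n(U_t-\gamma_s)\Big\|_2\le n^{1/2}\sum_{j\ge0}\|P_0U_j\|_2\le Cn^{1/2},$$
where $C=2\|X_0\|_4\sum_{j\ge0}\delta(j)$. It follows that $\|\check\gamma_s-\gamma_s\|_2\le Cn^{-1/2}+s|\gamma_s|/n$.

By (1), $\hat\gamma_s-\gamma_s=\kappa(s/l)(\check\gamma_s-\gamma_s)+\{\kappa(s/l)-1\}\gamma_s$. Assumption 2 now yields
$$\sum_{s=0}^n\|\hat\gamma_s-\gamma_s\|_2\le\frac{C(c_\kappa l+1)}{n^{1/2}}+\frac{c_\kappa l}{n}\sum_{s\ge0}|\gamma_s|+2\sum_{s>l}|\gamma_s|=O(r_n).\qquad\square$$

In the next proof, identity (5) is the usual perturbation formula for a linear system. Taking a supremum of moments over nonrandom test directions is a familiar device in random matrix theory; compare the norms in Erdős et al. (2019).

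*Proof of Lemma 2.* We drop $p$ from the notation and write $e_s=\hat\gamma_s-\gamma_s$. Lags for which $e_s=0$ almost surely are omitted from all sums. If no lag remains, the lemma is trivial.

The weights $\pi_s=\|e_s\|_2/\rho$ sum to one, and $E\sum_se_s^2/\pi_s=\rho^2$. By Markov's inequality, the event
$$\Omega=\Big\{\sum_se_s^2/\pi_s\le\theta^2\Big\}$$
has $P(\Omega^c)\le\rho^2/\theta^2$. On $\Omega$, the Cauchy-Schwarz inequality gives $(\sum_se_sz_s)^2\le\theta^2\sum_s\pi_sz_s^2$ for all real numbers $z_s$. Thus $\sum_s|e_s|\le\theta$ on $\Omega$, and arbitrary random variables $Z_s$ satisfy
$$\Big\|1_\Omega\sum_se_sZ_s\Big\|_2\le\theta\max_s\|Z_s\|_2. \tag{4}$$

Let $J_s=[1\{|i-j|=s\}]_{i,j=1}^p$ and $u_s=[1\{i=s\}]_{i=1}^p$. Then $\|J_s\|\le2$, $|u_s|\le1$, and
$$\hat\Gamma-\Gamma=\sum_se_sJ_s,\qquad\hat\gamma-\gamma=\sum_se_su_s.$$
On $\Omega$ we have $\|\hat\Gamma-\Gamma\|\le2\theta\le m/2$, so $\hat\Gamma$ is invertible by (3). Subtracting $\Gamma\phi=\gamma$ from $\hat\Gamma(\phi+d)=\hat\gamma$ on this event, we obtain
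$$d=1_\Omega\sum_se_s(v_s-B_sd),\qquad v_s=\Gamma^{-1}(u_s-J_s\phi),\quad B_s=\Gamma^{-1}J_s. \tag{5}$$
Both $v_s$ and $B_s$ are nonrandom. As $Y'\phi$ is an orthogonal projection of $X_{n+1}$, (3) gives $m|\phi|^2\le\gamma_0\le M$. Therefore
$$|v_s|\le K/2\qquad\text{and}\qquad\theta\|B_s\|\le1/2.$$
Taking lengths in (5) gives $|d|\le K\theta/2+|d|/2$, which is the first bound.

For the second bound, define
$$S=\sup\big\{\|Y'Ad\|_2:\ A\text{ a nonrandom }p\times p\text{ matrix},\ \|A\|\le1\big\}.$$
This is finite, because $d$ is bounded and $E|Y|^2<\infty$. Multiply (5) by $Y'A$ and apply (4):
$$\|Y'Ad\|_2\le\theta\max_s\big(\|Y'Av_s\|_2+\|Y'AB_sd\|_2\big)\le\tfrac12KM^{1/2}\theta+\tfrac12S.$$
Here the first term is bounded by (3). The second is bounded by the definition of $S$, since $2\theta AB_s$ is nonrandom with norm at most one. Taking the supremum over $A$ gives $S\le KM^{1/2}\theta$, and the choice $A=I$ completes the proof. $\square$

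*Proof of Lemma 3.* By Lemma 1,
$$2\pi\sup_\omega|\hat f(\omega)-f(\omega)|\le2\sum_{s=0}^n|\hat\gamma_s-\gamma_s|+2\sum_{s>n}|\gamma_s|=o_p(1),$$
and $\tau_n=o_p(1)$. So, with probability tending to one, $\tau_n\le m/2\le2\pi\hat f\le2M$. We work on this event. The integral formula in (3), applied to $\hat f$, places every $\lambda_i$ in $[m/2,2M]$, and hence also their average $\hat\gamma_0$. Corrections (i), (iii) and (iv) then change nothing.

Correction (ii) adds to each $\lambda_i$ a number in $[0,h]$, where $h=cn^{-a}\|\hat\Gamma_p^{pd}\|=O_p(n^{-a})$. It then rescales by a factor in $[1-h/\hat\gamma_0,\,1]$. The eigenvectors are unchanged, so $\|\hat\Gamma_p^*-\hat\Gamma_p\|\le4Mh/m$. In particular, the smallest eigenvalue of $\hat\Gamma_p^*$ is at least $m/2-o_p(1)$. $\square$

*Proof of Theorems 1 and 2.* Theorem 1 is the case $p=n$ of Theorem 2. By Lemma 1, $\rho=O(r_n)$. Lemma 2 with $\theta=m/4$ shows that $\psi=\hat\Gamma_p^{-1}\hat\gamma(p)$ exists with probability tending to one; set $\psi=0$ when it does not.

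Now fix $t>0$ and take $\theta=tr_n$, which is at most $m/4$ for large $n$. Lemma 2 and Chebyshev's inequality give
$$P\Big(|\psi-\phi(p)|>Ktr_n\ \text{ or }\ |Y_p'\{\psi-\phi(p)\}|>t^2r_n\Big)\le\frac{(\rho/r_n)^2+K^2M}{t^2}.$$
Thus $|\psi-\phi(p)|$ and $Y_p'\{\psi-\phi(p)\}$ are both $O_p(r_n)$.

For corrections (i), (iii) and (iv), Lemma 3 gives $\hat\phi(p)=\psi$ with probability tending to one, and we are done. For (ii), it gives
$$|\hat\phi(p)-\psi|=\big|(\hat\Gamma_p^*)^{-1}(\hat\Gamma_p-\hat\Gamma_p^*)\psi\big|=O_p(n^{-a}).$$
Both claims follow, because $n^{-a}\le r_n$ and $E|Y_p|^2=p\gamma_0$.

Finally, $\hat\gamma_n=0$, so the vector of Remark 2 satisfies $|\hat\gamma^*(n)-\hat\gamma(n)|\le\|\hat\Gamma_n^*-\hat\Gamma_n\|$. By Lemma 3, using it changes $\hat\phi(n)$ by $O_p(n^{-a})$ under (ii). Under the other corrections it changes nothing, with probability tending to one. $\square$
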